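# What a Budget of Binary Trials Can Learn About a Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a population of parameters means estimating the distribution of success probabilities across individuals from binary trials of each. Its Wasserstein minimax theory has so far given every individual the same number of trials. We determine the minimax $W_1$ risk, up to constants, for every allocation of trials, in every dimension $d$, with or without Hölder smoothness. The risk is given by an explicit sum over polynomial degrees, and the same sum bounds the risk of every adaptive policy from below.

This settles how a budget of $B$ trials should be spent. For scalar probabilities the optimal error is $\Theta(B^{-1/3})$, whereas the best common depth gives $\Theta((B\log B)^{-1/4})$. For $s$-smooth densities the optimal rate is $B^{-(s+1)/(2s+d+2)}$. For arbitrary laws in $W_q$ it is $B^{-1/\max\{2q,d+2\}}$ whenever $2q\ne d+2$. In particular, $B$ well-placed bits estimate a scalar population in $W_2$ at the same minimax rate as $B$ exactly observed probabilities. Allocations fixed in advance attain all of these rates.

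## 1 Introduction

Many data sets record binary outcomes for each of many individuals: votes on an item, responses of a patient, or rollouts of a language model on a task. Tian et al. (2017) show that $n$ trials per individual determine the distribution of success probabilities to Wasserstein error of order $1/n$, given enough individuals. Vinayak et al. (2019) obtain the optimal rate $1/\sqrt{n\log N}$ for $N$ individuals and moderately large $n$. Lee and Kennedy (2026) find pointwise rates for smooth densities.

An experimenter usually chooses these sample sizes, and can revise the choice after each outcome. Given $B$ trials in total, how accurately can the population be learned? The known lower bounds imply that no common depth improves on $(B\log B)^{-1/4}$. They leave unequal and adaptive designs unresolved.

We answer the question by computing the risk of every allocation. Low-degree moments of the population must be estimated precisely, but shallow sampling reveals them. High-degree moments require deep sampling, but rough estimates suffice. A common depth pays for precision and resolution on the same individuals, and in one dimension this loses a power of $B$.

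**Contributions.**

1. We give a formula for the minimax $W_1$ risk of an arbitrary allocation, in all dimensions and at all smoothness levels (Theorem 1). Its equal-depth case answers the question of Lee and Kennedy (2026) of how smoothness changes the Wasserstein rates.
2. We prove the lower bound for fully adaptive policies. Subject to the same limits on how many individuals reach each depth, adaptivity gains at most a constant factor.
3. We extend the analysis to $W_q$ (Theorem 2), a direction proposed by Vinayak et al. (2019), and determine the optimal use of a trial budget (Corollary 1).

## 2 Setting and closest prior work

Individuals have latent vectors $p_1,p_2,\ldots$, drawn independently from an unknown law $F$ on $[0,1]^d$. A *trial* of individual $i$ returns $d$ Bernoulli variables with mean vector $p_i$. Given the latent vectors, all these variables are independent.

A *policy* repeatedly chooses an individual, old or new, for the next trial, or stops. It may use all earlier outcomes and its own randomness. We assume some finite bound on its total number of trials. The *depth* $n_i$ is the number of trials that individual $i$ receives. A *fixed allocation* is a policy whose depths are deterministic.

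Let $\mathcal F_0$ contain all laws on $[0,1]^d$. For $s>0$, let $\mathcal F_s$ contain the laws whose density has $C^s$ norm at most a fixed $L>1$. This norm adds the suprema of the derivatives of order at most $m=\lceil s\rceil-1$ and the $(s-m)$-Hölder seminorms of those of order $m$. For $1\le q<\infty$, the risk of a policy is

$$
R_{s,q}=\inf_{\widehat F}\ \sup_{F\in\mathcal F_s}\mathbb E_F\,W_q(\widehat F,F),
$$

where $W_q$ is the Wasserstein distance for the Euclidean metric. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,s,L,q$.

We summarize a policy by its *information profile*

$$
I(x)=\sup_F\mathbb E_F\sum_i\kappa(x,n_i),\qquad
\kappa(x,n)=\mathbf 1\{x\le n\}\,e^{-x^2/n},\qquad x>0, \tag{1}
$$

with $\kappa(x,0)=0$. It is the effective number of individuals that carry information about degree $x$. It is nonincreasing and vanishes for large $x$.

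**Equal and unequal depths.** Musco et al. (2025) widen the range of common depths covered by Vinayak et al. (2019), using a weighted Chebyshev moment inequality. Our $W_1$ upper bound uses that inequality in a form close to the Fourier bound of Bobkov and Ledoux (2021). Lee and Kennedy (2026) allow unequal depths and introduce a degree-specific measure of information. Their target is the value of a smooth density at a point.

It is classical that $n$ trials reveal only $n$ moments. Singh and Singh (2026) give orthogonal-polynomial perturbations and Gauss quadrature rules that preserve a depth-$n$ count law exactly. Our lower bounds use Chebyshev forms of both constructions, and must also control them at depths where they become visible.

**Adaptive and multilevel sampling.** Sharp budget results are known for individual functionals. Lee and Valiant (2021) estimate the fraction of positively biased coins. Wang et al. (2022) treat means, medians, maxima and trimmed means of infinite-armed bandits, and show that adaptivity can improve the exponent. For pass@$N$, see arXiv:2612.08876. Combining many cheap observations with a few expensive ones is the principle of multilevel Monte Carlo (Giles, 2008), and our optimal allocation has this form.

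## 3 The risk of an arbitrary sampling design

Throughout, $J$ ranges over $1,2,4,\ldots$. Define

$$
\Phi_s(I)=\left(\sum_J\frac{J^{d-2}}{J^{d+2s}+I(J)}\right)^{1/2}. \tag{2}
$$

**Theorem 1 (Risk formula).** *Let $d\ge1$ and $s\ge0$. Every policy satisfies $R_{s,1}\gtrsim\Phi_s(I)$. Every fixed allocation satisfies $R_{s,1}\asymp\Phi_s(I)$.*

To compare adaptive and fixed designs, suppose a fixed allocation samples $N_t$ individuals at least $t$ times. Consider any policy with $\mathbb E_F\#\{i:n_i\ge t\}\le N_t$ for all $F$ and $t\ge1$. Since $\kappa(x,n)$ is nondecreasing in $n$, summation by parts bounds the profile of the policy by that of the allocation. Its $W_1$ risk is therefore smaller by at most a constant factor.

**Proof sketch.** Substitute $p=\sin^2(\theta/2)$ in each coordinate. For $j\le n$, the moment $\int\cos j\theta\,dF$ has an unbiased depth-$n$ estimator with second moment at most $e^{8j^2/n}$. Weighting individuals separately at each degree gives the upper bound.

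Conversely, under the arcsine prior, the posterior mean of $\cos j\theta$ is at most $\pi e^{-j^2/(8n)}$ in absolute value after *every* sequence of $n$ outcomes. No stopping rule can therefore select unusually informative histories. The van Trees inequality leaves each moment uncertain, and a Lipschitz test function combines these uncertainties across degrees. Appendices A–C give the full proof.

The sum in (2) cannot be replaced by its largest term. For $d=2$ and $N$ very deeply sampled individuals, about $\log N$ terms are comparable. The risk is then $\sqrt{\log N/N}$, the order found by Ajtai et al. (1984) for planar matching.

### 3.1 Higher-order Wasserstein distances

Put

$$
\rho_J(I)=\frac1J\left(\frac{J^d}{J^d+I(J)}\right)^{1/(2q)}. \tag{3}
$$

**Theorem 2 (All orders).** *Let $d\ge1$ and $1\le q<\infty$. Every policy satisfies $R_{0,q}\gtrsim\sup_J\rho_J(I)$. Every fixed allocation satisfies $R_{0,q}\lesssim\sum_J\rho_J(I)$.*

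With $N$ sampled individuals, the two bounds differ by a factor of at most $O(\log(N+2))$. They agree up to constants in both corollaries below.

## 4 Optimal allocation of a trial budget

Let $R^*_{s,q}(B)$ be the least risk among policies using at most $B\ge2$ trials. Let $J_*=2^m$ be the largest power of two with $J_*^{d+2s+2}\le B$. For $l=0,\ldots,m$, the *multilevel allocation* gives depth $4^l$ to $N_l$ individuals, where

$$
N_l=\lfloor w_lB\,4^{-l}\rfloor,\qquad
w_l=\frac14\left[\frac1{(l+1)^2}+\frac1{(m-l+1)^2}\right]. \tag{4}
$$

The weights sum to less than one, so the budget is respected.

**Corollary 1 (Budget rates).** *For all $d\ge1$ and $s\ge0$,*

$$
R^*_{s,1}(B)\asymp B^{-(s+1)/(2s+d+2)}.
$$

*For all $q\ge1$ with $2q\ne d+2$,*

$$
R^*_{0,q}(B)\asymp B^{-1/\max\{2q,\,d+2\}}.
$$

*Allocation (4) attains these rates. The lower bounds also hold when the budget is imposed only in expectation.*

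These are the exponents for $B$ noiseless observations in dimension $d+2$ (Fournier and Guillin, 2015; Niles-Weed and Berthet, 2022). Observing individuals through binary trials thus costs two dimensions. When $2q>d+2$, it does not change the rate at all.

The next result supplies the equal-depth benchmark. For $s=0$ and $q=1$ it agrees with the rates of Tian et al. and Vinayak et al.

**Corollary 2 (Equal depths).** *Let $d=1$, and suppose that $q=1$ or $s=0$. Sampling $N$ individuals $n$ times each has risk*

$$
R_{s,q}\asymp N^{-1/(2q)}+D^{-(s+1)},\qquad D=\min\{n,\sqrt{n\log(eN)}\}.
$$

*The minimum over $Nn\le B$ has order $(B\log B)^{-(s+1)/(2q(s+1)+2)}$.*

| Target, $d=1$ | Best common depth | Best policy |
|---|---|---|
| Any law, $W_1$ | $(B\log B)^{-1/4}$ | $B^{-1/3}$ |
| Any law, $W_2$ | $(B\log B)^{-1/6}$ | $B^{-1/4}$ |
| $s$-smooth density, $W_1$ | $(B\log B)^{-(s+1)/(2s+4)}$ | $B^{-(s+1)/(2s+3)}$ |

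*Table 1: Minimax error at budget $B$, up to constants.*

## 5 What to sample and how to fit

For an arbitrary scalar population, allocation (4) samples order $B$ individuals once and order $B^{1/3}$ individuals to depth of order $B^{2/3}$. The intermediate depths form a geometric sequence. The same allocation is optimal for every $q\ne3/2$.

The $W_1$ estimator fits a law to weighted moment estimates by least squares. For data already collected under a fixed allocation, (2) gives the attainable worst-case accuracy from the list of depths alone.

## 6 Limitations

For $q>1$, Theorem 2 can leave a logarithmic gap. At $2q=d+2$ we determine the budget rate only up to logarithms, and we do not treat smooth classes when $q>1$. Constants depend on the dimension, and the allocation and estimator use the smoothness parameters. All statements concern worst-case recovery of the whole law. Adaptivity can still help for particular functionals.

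## 7 Conclusion

Up to constants, the minimax $W_1$ risk of an allocation depends only on its information profile, and adaptive policies obey the same lower bound. Optimizing the profile shows that a common depth is polynomially suboptimal for scalar populations. A fixed multilevel allocation attains the best rate available to any policy.

## A Information at each polynomial degree

### A.1 Coordinates and rescaling

Write $p_a=\sin^2(\theta_a/2)$ for each coordinate $a$, with $\theta\in Q=[0,\pi]^d$. We identify functions and measures across this substitution. Let $\lambda$ be the uniform probability measure on $Q$. The functions

$$
e_k(\theta)=\prod_{a:k_a>0}\sqrt2\cos(k_a\theta_a),\qquad k\in\{0,1,\ldots\}^d,
$$

form an orthonormal basis of $L^2(\lambda)$, and $-\Delta e_k=\|k\|_2^2e_k$. Put $|k|=\max_ak_a$ and $a_k(\nu)=\int e_k\,d\nu$. Order $J^d$ indices satisfy $J/2<|k|\le J$.

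In one dimension, $\cos j\theta$ is a polynomial of degree $j$ in $p$. For complex $\zeta=\theta+iy$,

$$
|\sin^2(\zeta/2)|=\frac{\cosh y-\cos\theta}2,\qquad
|\cos^2(\zeta/2)|=\frac{\cosh y+\cos\theta}2. \tag{A1}
$$

If $A$ is a power of two, comparing term $J$ with term $AJ$ gives, for any nonnegative function $I$,

$$
\Phi_s(I(A\,\cdot))\le A^{s+1}\Phi_s(I),\qquad
\rho_J(I(A\,\cdot))\le A\,\rho_{AJ}(I). \tag{A2}
$$

It therefore suffices to prove upper bounds with $I(A\,\cdot)$ and lower bounds with $I(\cdot/A)$. Set $M=\lceil s\rceil+1$, and fix a power of two $A\ge\max\{\sqrt{8d},\,8M+4\}$.

### A.2 Two attenuation bounds

**Lemma 1.** *For $1\le j\le n$, there is a function $U$ of $n$ independent Bernoulli$(p)$ variables such that $\mathbb EU=\cos j\theta$ and $\mathbb EU^2\le e^{8j^2/n}$ for every $p\in[0,1]$.*

*Proof.* Let $P(p)=\cos j\theta$. Replacing each $p^r$ by the average product of $r$ distinct outcomes gives a symmetric unbiased estimator $U$. By continuity we may assume $\sigma^2=p(1-p)>0$.

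Expand $U$ in the orthonormal products of the variables $(Y_t-p)/\sigma$, where the $Y_t$ are the outcomes. Let $u_r$ be the common coefficient of the products of $r$ factors. Taking expectations at parameter $p+h$ gives $P(p+h)=\sum_r\binom nr u_r(h/\sigma)^r$. Hence

$$
\mathbb EU^2=\sum_{r=0}^j\binom nr^{-1}\left(\frac{\sigma^rP^{(r)}(p)}{r!}\right)^2.
$$

If $w\in\mathbb C$ and $|w-p|=\sigma b$, Cauchy–Schwarz gives

$$
(|w|+|1-w|)^2\le\frac{|w|^2}p+\frac{|1-w|^2}{1-p}=1+b^2.
$$

Write $w=\sin^2(\zeta/2)$. By (A1), the left side is $\cosh^2(\operatorname{Im}\zeta)$. Thus $|\operatorname{Im}\zeta|\le b$ and $|P(w)|\le e^{jb}$.

For $r\ge1$, Cauchy's estimate with $b=r/j$ yields $\sigma^r|P^{(r)}(p)|/r!\le(ej/r)^r$. Since $\binom nr\ge(n/r)^r$, term $r$ of the sum is at most $(e^2j^2/(nr))^r\le(8j^2/n)^r/r!$. Term zero is at most one. ∎

**Lemma 2.** *Let $n\ge1$ and $0\le m\le n$ be integers. Put $\ell(\theta)=p^m(1-p)^{n-m}$ and $\widehat\ell(j)=\pi^{-1}\int_0^\pi\ell(\theta)\cos j\theta\,d\theta$. For $j\ge1$,*

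$$
|\widehat\ell(j)|\le\pi\,\mathbf 1\{j\le n\}\,e^{-j^2/(8n)}\,\widehat\ell(0).
$$

*Proof.* The function $\ell$ is an even trigonometric polynomial of degree $n$, which settles $j>n$. Otherwise write $\ell(\theta)=G(\cos\theta)$. Shift the Fourier integral over a full period to $\operatorname{Im}\zeta=y>0$, and put $b=\tanh y$. By (A1),

$$
|\widehat\ell(j)|\le e^{-jy}(\cosh y)^nH(b),\qquad
H(b)=\frac1\pi\int_0^\pi G\big(\sqrt{1-b^2}\cos\theta\big)\,d\theta.
$$

Let $b_0=j/(2n)\le1/2$. The substitution $\cos\psi=\sqrt{1-b^2}\cos\theta$ gives

$$
\int_0^{b_0}H(b)\,db
=\frac1\pi\int_0^\pi\ell(\psi)\int_0^{\min\{b_0,\sin\psi\}}\frac{\sin\psi\,db}{\sqrt{\sin^2\psi-b^2}}\,d\psi
\le\frac{\pi b_0}2\,\widehat\ell(0),
$$

because $\arcsin x\le\pi x/2$ on $[0,1]$. So some $b\in[b_0/2,b_0]$ has $H(b)\le\pi\widehat\ell(0)$. For this choice, $y\ge b$ and $\cosh y=(1-b^2)^{-1/2}\le e^{b^2}$. The prefactor is at most $e^{-jb+nb^2}\le e^{-jb/2}\le e^{-j^2/(8n)}$. ∎

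### A.3 Information collected by a policy

Let $\tau$ be the transcript of a policy's choices and outcomes. Let $\ell_i(p)$ be the likelihood of the outcomes of individual $i$, with $\ell_i=1$ if it is never sampled. The next lemma combines the van Trees inequality (Gill and Levit, 1995) with additivity of information over individuals. Lee and Valiant (2021) use a related decomposition for Hellinger distance.

**Lemma 3.** *Let $\xi$ have finitely many independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let the laws $F_\xi$ depend affinely on $\xi$ and give positive mass to $(0,1)^d$. Let $\gamma(\xi)$ be linear, and suppose a direction $b$ satisfies $\partial_bF_\xi=\nu$ and $\partial_b\gamma=1$. For any policy run on $F_\xi$,*

$$
\mathbb E\operatorname{Var}(\gamma\mid\tau)\ge\Big(\pi^2\|b\|_2^2+\mathbb E\sum_iS_i^2\Big)^{-1},
\qquad S_i=\frac{\int\ell_i\,d\nu}{\int\ell_i\,dF_\xi}.
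$$

*Proof.* Label individuals in order of first use, so that there are finitely many transcripts. The probability $P_\xi(\tau)$ equals $\prod_i\int\ell_i\,dF_\xi$ times a factor that does not depend on $\xi$. Thus $\partial_b\log P_\xi(\tau)=\sum_iS_i$.

Fix $\xi$ and follow the $S_i$ through time. Each starts at zero, since $\nu$ has total mass zero. If individual $i$ is chosen, outcome $y$ has conditional probability $\int\ell_i\ell^y\,dF_\xi/\int\ell_i\,dF_\xi$. Here $\ell^y$ is the one-trial likelihood, and $\sum_y\ell^y=1$. So $S_i$ is unchanged in conditional mean, while all other $S_{i'}$ stay fixed. Each $S_i$, and each product $S_iS_{i'}$ with $i\ne i'$, is therefore a martingale. It follows that $\sum_iS_i$ has mean zero and second moment $\mathbb E\sum_iS_i^2$, conditionally on $\xi$.

Let $w$ be the density of $\xi$. It vanishes on the boundary of its support, and $\mathbb E(\partial_b\log w)^2=\pi^2\|b\|_2^2$. For $\widehat\gamma=\mathbb E[\gamma\mid\tau]$, integration by parts gives

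$$
\mathbb E\Big[(\widehat\gamma-\gamma)\Big(\partial_b\log w+\sum_iS_i\Big)\Big]=1.
$$

The two scores are uncorrelated, so Cauchy–Schwarz finishes the proof. ∎

## B Upper bounds

Fix an allocation. Let $J_1$ be the largest power of two with $I(AJ_1)\ge J_1^{d+2s}$. If there is none, the terms with $J=1$ in $\Phi_s(I(A\,\cdot))$ and $\sum_J\rho_J(I(A\,\cdot))$ are of constant order, and any estimator suffices.

Let $0<|k|\le J_1$. For each individual with $n_i\ge A|k|$, multiply the estimators of Lemma 1 across coordinates. This gives an unbiased estimator of $a_k(F)$ with second moment at most $2^de^{8d|k|^2/n_i}\le2^d/\kappa(A|k|,n_i)$. Averaging with weights $\kappa(A|k|,n_i)/I(A|k|)$ gives $\widehat a_k$ with

$$
\mathbb E(\widehat a_k-a_k(F))^2\le2^d/I(A|k|). \tag{B1}
$$

We use Jackson kernels $Z_J$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$. These are probability densities, even and of trigonometric degree at most $J$ in each coordinate, with $q$th moment $O(J^{-q})$. One choice is the normalized product of $(\sin(m\theta_a/2)/\sin(\theta_a/2))^{2b}$, with $b=\lceil q\rceil+1$ and $m=\lceil J/b\rceil$. Write $\|\nu\|_{\rm TV}$ for the total mass of $|\nu|$.

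### B.1 The upper bound in Theorem 1

For a coefficient sequence put $\|a\|_*^2=\sum_{0<|k|\le J_1}|k|^{-2}a_k^2$. We first show that $F,F'\in\mathcal F_s$ and $\nu=F-F'$ satisfy

$$
W_1(F,F')\lesssim\|a(\nu)\|_*+J_1^{-(s+1)}. \tag{B2}
$$

A 1-Lipschitz function $\phi$ of $p$ is an even, periodic, 1-Lipschitz function of $\theta$. Thus $\|\phi-Z_{J_1}*\phi\|_\infty\lesssim1/J_1$ and $\sum_k\|k\|_2^2\langle\phi,e_k\rangle^2\le1$. The Fourier multipliers of $Z_{J_1}$ have modulus at most one. Kantorovich duality and Cauchy–Schwarz give

$$
W_1(F,F')\le\|a(\nu)\|_*+C\|\nu\|_{\rm TV}/J_1. \tag{B3}
$$

This proves (B2) for $s=0$. For $s>0$ we use the interpolation inequality (compare Chae and Walker, 2020)

$$
\|\nu\|_{\rm TV}\lesssim W_1(F,F')/h+h^s,\qquad h>0. \tag{B4}
$$

It suffices to prove (B4) when $1/h$ is an integer. Partition $[0,1]^d$ into cubes of side $h$. On each cube, the density of $\nu$ is within $O(h^s)$ of a Taylor polynomial $P$ of degree less than $s$. In coordinates $x\in[0,1]^d$ on that cube, put $\psi=\prod_ax_a(1-x_a)\,P/\|P\|_\infty$, with $\psi=0$ if $P=0$.

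Then $|\psi|\le1$. Equivalence of norms on polynomials of bounded degree shows that $\psi$ is $O(1/h)$-Lipschitz in $p$ and that $\int\psi P\gtrsim\int|P|$. The pieces vanish on the cube boundaries, so they join into one Lipschitz function. Integrating it against $\nu$ proves (B4).

Insert (B4) into (B3) with $h=C'/J_1$. For large enough $C'$, the $W_1$ term is absorbed on the left, which proves (B2).

Now let $\widehat F$ minimize $\|a(\widehat F)-\widehat a\|_*$ over the compact class $\mathcal F_s$. Then $\|a(\widehat F-F)\|_*\le2\|\widehat a-a(F)\|_*$. By (B1) and (B2),

$$
\mathbb EW_1(\widehat F,F)^2\lesssim\sum_{J\le J_1}\frac{J^{d-2}}{I(AJ)}+J_1^{-2(s+1)}\lesssim\Phi_s(I(A\,\cdot))^2.
$$

The last step uses $I(AJ)\ge J^{d+2s}$ for $J\le J_1$, and the reverse inequality at $J=2J_1$. Apply (A2). ∎

### B.2 The upper bound in Theorem 2

Here $s=0$. We use a smooth version of the dyadic transport bound of Fournier and Guillin (2015). Lift laws on $Q$ to the torus by attaching independent random signs to the coordinates. The map back to $p$ is 1-Lipschitz, so it suffices to bound transport on the torus.

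For a signed measure $\nu$ of mass zero, put $w(\nu)=W_q(\nu^+,\nu^-)$, without normalizing the masses. Leaving common mass in place shows that $W_q(\alpha,\beta)\le w(\alpha-\beta)$ for positive measures of equal mass. Smoothing $\nu^+$ and $\nu^-$ and using the triangle inequality therefore gives

$$
w(\nu)\le C\|\nu\|_{\rm TV}^{1/q}/J+w(Z_J*\nu).
$$

Starting from $\nu=F-F'$, apply this successively with $J=J_1,J_1/2,\ldots,1$. Convolutions commute and contract total variation. After $Z_J$ has been applied, the current measure thus has total variation at most

$$
\|Z_J*\nu\|_{\rm TV}\le\|a(\nu)\|_J:=\Big(\sum_{0<|k|\le J}a_k(\nu)^2\Big)^{1/2}.
$$

Bound the final remainder using the diameter of the torus. We obtain

$$
W_q(F,F')\lesssim J_1^{-1}+\Psi(a(\nu)),\qquad
\Psi(a)=\sum_{J\le J_1}J^{-1}\|a\|_J^{1/q}.
$$

Let $\widehat F$ minimize $\Psi(a(\widehat F)-\widehat a)$ over $\mathcal F_0$. Since $\Psi$ is symmetric and subadditive, $\Psi(a(\widehat F-F))\le2\Psi(\widehat a-a(F))$. Jensen's inequality and (B1) give

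$$
\mathbb EW_q(\widehat F,F)\lesssim\frac1{J_1}+\sum_{J\le J_1}\frac1J\left(\frac{J^d}{I(AJ)}\right)^{1/(2q)}\lesssim\sum_J\rho_J(I(A\,\cdot)).
$$

Apply (A2). ∎

## C Lower bounds

### C.1 Bounded random perturbations

For $J\ge4$, let $\lambda_J$ be uniform on the Gauss–Chebyshev grid

$$
G_J=\{\pi(l-\tfrac12)/(4J):1\le l\le4J\}^d.
$$

In one dimension, the grid average of $\cos j\theta$ is $(-1)^{j/(8J)}$ if $8J$ divides $j$, and zero otherwise. Hence the $e_k$ with $|k|<4J$ are orthonormal in $L^2(\lambda_J)$.

Let $v(x)=\min\{1,(2-x)_+\}$ and $\mu_J(k)=\prod_av(k_a/J)-\prod_av(4k_a/J)$. This multiplier lies in $[0,1]$. It equals one for $J/2<|k|\le J$ and vanishes unless $J/4<|k|<2J$. With independent variables $\xi_{J,z}$ distributed as in Lemma 3, define

$$
g_J(\theta)=\frac1{|G_J|}\sum_{z\in G_J}\xi_{J,z}\sum_k\mu_J(k)e_k(z)e_k(\theta). \tag{C1}
$$

This function has two properties.

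1. It satisfies $\|g_J\|_\infty\le2\cdot3^d$. Indeed, $v(x)=2(1-x/2)_+-(1-x)_+$. Each one-dimensional kernel in (C1) is therefore twice one symmetrized Fejér kernel minus another. Both are nonnegative and have grid average one.
2. For $J/2<|k|\le J$, shifting $(\xi_{J,z})_z$ by $(e_k(z))_z$ adds $e_k$ to $g_J$. The shift has squared length $(4J)^d$. Both facts follow from orthonormality on the grid.

In each proof below, let $\xi'$ be a fresh draw from the posterior of $\xi$ given the transcript. For any estimator, $(\widehat F,\xi')$ has the same law as $(\widehat F,\xi)$. Hence

$$
\mathbb EW_q(F_\xi,F_{\xi'})\le2\,\mathbb EW_q(\widehat F,F_\xi), \tag{C2}
$$

and it suffices to bound the left side from below.

### C.2 The lower bound in Theorem 1

**The prior.** Let $J_0\ge8M$ be a power of two, to be chosen later. Until that choice is made, all constants are independent of $J_0$. Let $J_1$ now denote the least power of two $J\ge J_0$ with $I(J/A)\le J^{d+2s}$. Put

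$$
H_J=J^{d+2s}+I(J/A),\qquad
\alpha_J=\varepsilon\sqrt{J^d/H_J},\qquad
r^2=\sum_{J_0\le J\le J_1}\frac{J^{d-2}}{H_J}.
$$

Let $F_0$ be Lebesgue measure on $[0,1]^d$, and define

$$
F_\xi=F_0+\omega g\,\lambda,\qquad
g=\sum_{J_0\le J\le J_1}\alpha_Jg_J,\qquad
\omega=\prod_a\big(p_a(1-p_a)\big)^M.
$$

For $J_0\le J<J_1$ we have $H_J\ge I(J_1/(2A))>(J_1/2)^{d+2s}$. Also $J_1^s\alpha_{J_1}\le\varepsilon$. Summing a geometric series gives

$$
\sum_{J_0\le J\le J_1}J^s\alpha_J\lesssim\varepsilon. \tag{C3}
$$

For small $\varepsilon$, therefore, $\|g\|_\infty\le1/2$. Since $dF_0/d\lambda=\prod_a\pi\sqrt{p_a(1-p_a)}\ge\omega$, we have $F_\xi\ge\omega\lambda/2$. The weight $\omega$ has degree $2M$ in each coordinate, while $g$ contains only frequencies with $|k|>2M$. Thus $F_\xi$ has mass one.

To check smoothness, note that the Lebesgue density of $\omega g_J\lambda$ is a constant multiple of $g_J\prod_a\sin^{2M-1}\theta_a$. Each derivative $\partial_{p_a}=(2/\sin\theta_a)\partial_{\theta_a}$ lowers a power of the sine by at most two. By Bernstein's inequality for trigonometric polynomials, the derivatives of order $j\le\lceil s\rceil$ are $O(J^j)$. Interpolating between consecutive orders bounds the $C^s$ norm by $O(J^s)$. By (C3) and $L>1$, we can fix $\varepsilon$ so that every $F_\xi$ belongs to $\mathcal F_s$.

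**Posterior variance.** Let $J_0\le J\le J_1$ and $J/2<|k|\le J$. Apply Lemma 3 with $\gamma=\langle g,e_k\rangle$ and $\nu=\omega e_k\lambda$. By property 2, the direction has squared length $(4J)^d/\alpha_J^2\lesssim H_J$. Moreover,

$$
|S_i|\le2\,\frac{|\int\ell_i\,\omega\,e_k\,d\lambda|}{\int\ell_i\,\omega\,d\lambda}.
$$

This ratio factors over coordinates. In a coordinate with $k_a=|k|$, use Lemma 2 with $n=n_i+2M$. Bound each other factor by $\sqrt2$.

If $n_i=0$ then $S_i=0$. Otherwise $n_i+2M\le(2M+1)n_i$, and the choice of $A$ gives $S_i^2\lesssim\kappa(J/A,n_i)$. Hence $\mathbb E\sum_iS_i^2\lesssim I(J/A)$, and

$$
\mathbb E\operatorname{Var}(\langle g,e_k\rangle\mid\tau)\gtrsim1/H_J. \tag{C4}
$$

**Moments of the potential.** Let $g'$ correspond to $\xi'$, and put

$$
u=\sum_{k\ne0}\|k\|_2^{-2}\langle g-g',e_k\rangle e_k,
$$

so that $-\Delta u=g-g'$. With norms taken under $\lambda$, we claim that

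$$
\mathbb E\|\nabla u\|_2^2\gtrsim r^2,\qquad
\mathbb E\|\nabla u\|_4^4\lesssim r^4,\qquad
\mathbb E\|u\|_4^4\lesssim(r/J_0)^4. \tag{C5}
$$

The first bound follows from Parseval's identity and (C4), since $\mathbb E\langle g-g',e_k\rangle^2$ is twice the expected posterior variance.

For the other two, $\xi'$ has the same law as $\xi$, so it suffices to treat the part of $u$ coming from $g$. At a fixed $\theta$, each partial derivative of this part is a linear form in the $\xi_{J,z}$. By orthonormality on the grid, the squared coefficients in block $J$ sum to

$$
\frac{\alpha_J^2}{|G_J|}\sum_{k\ne0}\mu_J(k)^2\|k\|_2^{-4}(\partial_ae_k(\theta))^2\lesssim\frac{J^{d-2}}{H_J}.
$$

Without the derivative, the bound gains a factor $J^{-2}\le J_0^{-2}$. A linear form in independent symmetric variables bounded by one, with coefficient vector $c$, has fourth moment at most $3\|c\|_2^4$. This proves (C5).

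**A Lipschitz test function.** We use Lipschitz truncation (Liu, 1977), as Ambrosio et al. (2019) do for random matching. It states that for smooth $u$ on $Q$ and $\Lambda>0$, there is a $\Lambda$-Lipschitz function $\tilde u$ with

$$
\lambda\{\tilde u\ne u\}\le C_d\Lambda^{-4}\|\nabla u\|_4^4.
$$

For a constant $T\ge2$, take $\Lambda=Tr$ and $\delta=T^{-4}$, and require $J_0\ge T^4$. Put

$$
\chi(\theta)=(\operatorname{dist}(\theta,\partial Q)-\delta)_+,\qquad
\phi=\max\{-\Lambda\chi,\min\{\tilde u,\Lambda\chi\}\}.
$$

Then $\phi$ is $\Lambda$-Lipschitz and vanishes within $\delta$ of the boundary. It equals $u$ unless $\tilde u\ne u$, $\chi<\delta$, or $|u|>\Lambda\delta$. Hence

$$
\lambda\{\phi\ne u\}\le\beta:=C_d\Lambda^{-4}\|\nabla u\|_4^4+2d\delta+(\Lambda\delta)^{-4}\|u\|_4^4,
$$

and (C5) gives $\mathbb E\beta\lesssim T^{-4}$. The gradients of $\phi$ and $u$ agree almost everywhere on $\{\phi=u\}$. Integration by parts and Hölder's inequality yield

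$$
\int\phi\,(g-g')\,d\lambda=\int\nabla\phi\cdot\nabla u\,d\lambda
\ge\|\nabla u\|_2^2-\Lambda\beta^{3/4}\|\nabla u\|_4-\beta^{1/2}\|\nabla u\|_4^2.
$$

By (C5) and Hölder's inequality again, the right side has expectation at least $(c-CT^{-2})r^2$. Fix $T$ so that this is at least $cr^2/2$, and then fix $J_0$.

On $[\delta,\pi-\delta]^d$, both $1/\omega$ and the inverse of $\theta\mapsto p$ are smooth, and $|\phi|\le\pi\Lambda$. So $\phi/\omega$, extended by zero, is $O(r)$-Lipschitz in $p$. Its integral against $F_\xi-F_{\xi'}$ is $\int\phi\,(g-g')\,d\lambda$. Duality gives

$$
\mathbb EW_1(F_\xi,F_{\xi'})\gtrsim r.
$$

**The omitted degrees.** Let $t_J=J^{d-2}/H_J$. Since $I$ is nonincreasing, $t_{2J}\ge2^{-2s-2}t_J$. The terms below $J_0$ therefore sum to $O(t_{J_0})$. The terms above $J_1$ sum to $O(J_1^{-2s-2})=O(t_{J_1})$. Thus $r\gtrsim\Phi_s(I(\cdot/A))$, and (A2) and (C2) finish the proof. ∎

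### C.3 The lower bound in Theorem 2

Fix $J\ge4$, and put

$$
H=J^d+I(J/4),\qquad\alpha=\frac{\sqrt{J^d/H}}{4\cdot3^d},\qquad g=\alpha g_J,\qquad F_\xi=(1+g)\lambda_J.
$$

These are probability laws with $F_\xi\ge\lambda_J/2$.

We first transfer Lemma 2 to the grid. In one dimension,

$$
\int\ell\cos j\theta\,d\lambda_J=\sum_{l\in\mathbb Z}(-1)^l\,\widehat\ell(j+8Jl).
$$

Let $J/2<j\le J$, so that $|j+8Jl|>(1+|l|)J/2$ for every $l$. The sum vanishes if $n\le J/2$. If $J/2<n\le J^2$, Lemma 2 bounds its absolute value by $Ce^{-J^2/(32n)}\widehat\ell(0)$. In that range, the same identity with $j=0$ gives

$$
\int\ell\,d\lambda_J\ge\Big(1-2\pi\sum_{l\ge1}e^{-8l^2}\Big)\widehat\ell(0)\ge\tfrac12\widehat\ell(0).
$$

If $n>J^2$, use $|\cos j\theta|\le1$ and $\kappa(J/4,n)\ge e^{-1/16}$. In every case,

$$
\left(\frac{\int\ell\cos j\theta\,d\lambda_J}{\int\ell\,d\lambda_J}\right)^2\lesssim\kappa(J/4,n).
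$$

For $J/2<|k|\le J$, apply Lemma 3 with $\gamma=\langle g,e_k\rangle$ and $\nu=e_k\lambda_J$. Factoring over coordinates as before gives $\mathbb E\operatorname{Var}(\gamma\mid\tau)\gtrsim1/H$. Summing over $k$ yields $\mathbb E\int(g-g')^2\,d\lambda_J\gtrsim\alpha^2$. Since $|g-g'|\lesssim\alpha$, it follows that $\mathbb E\int|g-g'|\,d\lambda_J\gtrsim\alpha$.

At most a $2d\delta$ fraction of the grid lies outside $[\delta,\pi-\delta]^d$. For a small enough constant $\delta$, the variable

$$
X=\int_{[\delta,\pi-\delta]^d}|g-g'|\,d\lambda_J
$$

therefore satisfies $\mathbb EX\gtrsim\alpha$ and $X\lesssim\alpha$. Hence $\mathbb EX^{1/q}\gtrsim\alpha^{1/q}$.

In the $p$ coordinates, each grid point $z$ in this smaller cube is at distance $\gtrsim1/J$ from every other grid point. Any coupling moves mass at least $|F_\xi\{z\}-F_{\xi'}\{z\}|$ into or out of $z$, and each move is counted at most twice. Thus $W_q(F_\xi,F_{\xi'})^q\gtrsim J^{-q}X$, and

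$$
\mathbb EW_q(F_\xi,F_{\xi'})\gtrsim\alpha^{1/q}/J\gtrsim\rho_{J/4}(I).
$$

Apply (C2) and take the supremum over $J\ge4$. ∎

## D Evaluating the bounds

### D.1 Proof of Corollary 1

Since $\kappa(x,n)\le n/x^2$, an expected budget of $B$ implies $I(J)\le B/J^2$. At $J=2J_*$ this gives $I(J)\le J^{d+2s}$. Thus $\Phi_s(I)\gtrsim J_*^{-(s+1)}$, and for $s=0$ we have $\rho_{2J_*}(I)\gtrsim1/J_*$. Also $\rho_1(I)\ge(1+B)^{-1/(2q)}$. Theorems 1 and 2 give the lower bounds.

For allocation (4) and $J=2^l\le J_*$,

$$
J^{d+2s}+I(J)\ge1+N_l/e\ge\frac{w_lB}{eJ^2}.
$$

Using $1/w_l\le4(m-l+1)^2$, we get

$$
\Phi_s(I)^2\le\frac eB\sum_{l=0}^m\frac{2^{ld}}{w_l}+\sum_{J>J_*}J^{-2s-2}
\lesssim\frac{J_*^d}B+J_*^{-2s-2}\lesssim J_*^{-2s-2}.
$$

For $s=0$, similarly,

$$
\sum_J\rho_J(I)\le\sum_{l=0}^m\left(\frac{e\,2^{l(d+2-2q)}}{w_lB}\right)^{1/(2q)}+\frac1{J_*}.
$$

If $2q<d+2$, the same bound on $1/w_l$ makes the right side $O(1/J_*)$. If $2q>d+2$, the bound $1/w_l\le4(l+1)^2$ makes it $O(B^{-1/(2q)})$. If $2q=d+2$, it exceeds the lower bound by at most a power of $\log B$. ∎

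### D.2 Proof of Corollary 2

Here $I(J)=N\mathbf 1\{J\le n\}e^{-J^2/n}$. For the lower bound, use the term $J=1$ and the term with $D<J\le2D$, at which $I(J)\le1$.

For the upper bound, put $\eta^2=1/(8q(s+1))$. The terms with $J>\eta D$ contribute $O(D^{-(s+1)})$ to the risk bound of either theorem. For $J\le\eta D$, both term $J$ of $\Phi_s(I)^2$ and $\rho_J(I)^{2q}$ are at most $e^{J^2/n}/(JN)$. Those with $J\le\sqrt n$ contribute $O(N^{-1/(2q)})$. The rest contribute

$$
O\big((N^{\eta^2-1}n^{-1/2})^{1/(2q)}\big).
$$

If $n\ge N^{2\eta^2}$, this is $O(N^{-1/(2q)})$. Otherwise it is $O(N^{-1/(4q)})$, and $N^{-1/(4q)}\le n^{-(s+1)}\le D^{-(s+1)}$. This proves the risk formula.

Risk $\epsilon$ therefore requires $N\gtrsim\epsilon^{-2q}$ and $D^2\gtrsim\epsilon^{-2/(s+1)}$. Since $ND^2\le B\log(eB)$, this forces

$$
\epsilon\gtrsim\epsilon_B:=(B\log B)^{-(s+1)/(2q(s+1)+2)}.
$$

For large $B$, take $N=\lceil\epsilon_B^{-2q}\rceil$ and $n=\lfloor B/N\rfloor$. Both grow polynomially in $B$, so $D^2\asymp n\log B$ and the risk is $O(\epsilon_B)$. Bounded $B$ affects only the constants. ∎
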